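# The Price of Locality: Lower Bounds for Broximal Gradient Descent and Its Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Broximal gradient descent (BroxGD) accesses a convex set $\mathcal X$ by minimizing linear functions over $\mathcal X\cap\mathbb B(c,t)$. Richtárik, Gruntkowska and Li proved that $K$ calls of radius $t=R/\sqrt K$ give error $LR^2/(2K)$ for an $L$-smooth convex objective with a solution within distance $R$. We study how far this can be improved without enlarging the balls.

First, we consider all deterministic methods with feasible centers, in unrestricted dimension, that are given the objective and its optimal value. For linear objectives, BroxGD has exactly the minimax relative error, for every sequence of radius bounds. For smooth convex objectives with no bound on the initial gap, the minimax error is infinite if $Kt^2<R^2$, and otherwise equals
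$$\Theta\!\left(\frac{LR^2}{K\,(K-R^2/t^2+1)}\right).$$

Second, we consider methods made of BroxGD steps and convex combinations. For $R/K\le t\le R$, their error on one unconstrained quadratic is $\Omega(LR^3/(tK^2))$, however the radii and weights are chosen. At $t=R/\sqrt K$ this gives the exponent $3/2$, which we show is sharp for unconstrained smooth convex problems.

## 1 Introduction

The difficulty of a constrained problem depends on how the constraint is accessed. We study
$$\min_{x\in\mathcal X}f(x), \tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is available through a *local linear oracle*. Given a center $c\in\mathcal X$, a radius $r$ and a vector $g$, the oracle returns some point of
$$\arg\min_{z\in\mathcal X\cap\mathbb B(c,r)}\langle g,z\rangle. \tag{2}$$
Here $\mathbb B(c,r)$ is the closed Euclidean ball.

BroxGD (Richtárik et al., 2026) obtains $x_k$ from the call $(c,r,g)=(x_{k-1},t_k,\nabla f(x_{k-1}))$. If $f$ is convex and $L$-smooth and a solution lies within distance $R$ of $x_0$, their fixed-horizon theorem gives
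$$t_k\equiv\frac R{\sqrt K}\quad\Longrightarrow\quad\min_{0\le k\le K}f(x_k)-f_\star\le\frac{LR^2}{2K}. \tag{3}$$

Small radii matter because (2) is often cheap when the ball meets few constraints. We therefore fix an upper bound, or *cap*, on the radius and ask what error is achievable.

### 1.1 From one method to two classes

**(i) Local methods.** A local method with caps $t_1,\dots,t_K$ is a deterministic algorithm that is given $d,x_0,L,R$, the optimal value $f_\star$ and the entire function $f$. It makes $K$ calls (2), choosing centers, directions and radii adaptively, with radius at most $t_k$ in call $k$. It may also test points for membership in $\mathcal X$. These tests are free, but their number must be bounded independently of $d$. An infeasible center or output counts as infinite error. This class allows momentum and unlimited gradient evaluations.

**(ii) Hull methods.** A hull method with cap $t$ generates, for $k=0,\dots,K-1$,
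$$c_k\in\operatorname{conv}\{x_0,\dots,x_k\},\qquad x_{k+1}\in\arg\min_{z\in\mathcal X\cap\mathbb B(c_k,r_k)}\langle\nabla f(c_k),z\rangle,\qquad 0\le r_k\le t, \tag{4}$$
and outputs a point of $\operatorname{conv}\{x_0,\dots,x_K\}$. Its choices may depend on complete knowledge of the problem, including the solution. Subject to the cap, this class contains every radius rule for BroxGD, backtracking with all trials counted, damping, averaging and fully corrective variants.

### 1.2 Related work

Subproblem (2) goes back to Ferris and Zavriev (1996), and Garber and Hazan (2016) introduced a relaxed form. Lower bounds for the *global* linear oracle are due to Jaggi (2013) and Lan (2013). They do not apply to (2), whose output is typically a projection.

For finite-valued objectives, Carmon et al. (2020) showed that $\widetilde\Theta((R/t)^{2/3})$ minimizations over balls of radius $t$ are necessary and sufficient. Their method extrapolates its centers, which need not preserve feasibility in (1).

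Predetermined stepsizes accelerate gradient descent to the exponent $\log_2(1+\sqrt2)$ (Altschuler and Parrilo, 2025) and no further (Ye and Liu, 2026; Jeong and Hong, 2026). Our bound for hull methods has a different scope. It needs a cap on step lengths, but allows steps and weights tailored to the instance.

### 1.3 Closely related work

For linear $f$, BroxGD is the ball-proximal method (BPM) of Gruntkowska et al. (2025), which repeatedly minimizes $f$ over $\mathcal X\cap\mathbb B(x_{k-1},t_k)$. For constant radius $t$ and $K<S:=R^2/t^2$, Richtárik and Li (2026, Theorem 3.4) proved that BPM multiplies the objective gap by at most $\big(\frac{S-K}{S+K}\big)^K$. They also constructed polyhedral examples on which BPM needs asymptotically $S$ steps, and they left the optimal gap bound open. We determine that bound and prove that no other local method improves on it. The one-step inequalities behind our upper bound come from these two papers.

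We borrow several other techniques:

- Resisting oracles are due to Nemirovsky and Yudin (1983), and Drori (2017) used one to obtain an exact complexity. Revealing a box one face at a time is familiar from convex body chasing (Friedman and Linial, 1993).
- Splitting Nesterov's chain between two oracles follows Woodworth and Srebro (2016).
- Algorithm 1 adapts Lan's (2015) accelerated level method to (2).
- Polynomial lower bounds on quadratics are classical (Nemirovsky, 1992). Convex combinations of Euler steps and their stability disks appear in numerical analysis (Jeltsch and Nevanlinna, 1978; Shu and Osher, 1988).
- Our upper bound for hull methods nests inexact accelerated proximal iterations (Güler, 1992; Monteiro and Svaiter, 2013).

## 2 Summary of contributions

**Table 1.** Worst-case error after $K$ calls. Here $S=R^2/t^2$, $\Delta_0=f(x_0)-f_\star$, and $W$ is defined in (5). In the last row, $a\in[0,1)$ and $\delta>0$ are fixed and $K$ is large.

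| Methods | Problems | Lower bound | Upper bound | Result |
|---|---|---|---|---|
| Local, any caps | linear $f$ | $W\Delta_0$ | $W\Delta_0$ (BroxGD) | Thm. 3.1 |
| Local, $K<S$ | smooth convex $f$ | $+\infty$ | none | Thm. 3.2 |
| Local, $K\ge S$ | smooth convex $f$ | $\frac{LR^2}{700K(K-S+1)}$ | $\frac{8LR^2}{K(K-S+1)}$ | Thm. 3.2 |
| Hull, $t=RK^{-a}$ | smooth convex $f$, $\mathcal X=\mathbb R^d$ | $2^{-19}LR^2K^{a-2}$ | $LR^2K^{a-2+\delta}$ | Thm. 3.3 |

▷ **Exact optimality on linear objectives.** No local method has a smaller worst-case relative error than BroxGD with the same radii.

▷ **The guarantee (3) sits at a threshold.** Fix the cap $t=R/\sqrt n$ and leave the initial gap unrestricted, as (3) does. With fewer than $n$ calls, no finite guarantee exists. With $n$ calls, BroxGD is optimal up to a constant factor. With $2n$ calls, the minimax error is already $\Theta(LR^2/n^2)$.

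▷ **Radius rules and averaging stop halfway.** With the same cap and $2n$ steps, hull methods have worst-case error $\Omega(LR^2/n^{3/2})$. Without constraints, this exponent is sharp.

## 3 Theory

**Assumption 3.1.** The set $\mathcal X$ is closed and convex, and $x_0\in\mathcal X$. The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L>0$. Problem (1) has a solution $x_\star$ with $\|x_0-x_\star\|\le R$, where $R>0$.

Worst cases range over all dimensions, all such instances and all valid oracle answers. Throughout, $K\ge1$.

### 3.1 Linear objectives: the exact minimax error

For lengths $t_1,\dots,t_n$ and positive slopes $G_1,\dots,G_n$, write
$$\Phi_n=\sum_{k=1}^nt_k^2+2\sum_{1\le j<k\le n}t_jt_k\frac{G_k}{G_j}.$$
Given $t_1,\dots,t_K>0$, define
$$W=\sup\left\{\frac{t_{K+1}G_{K+1}}{\sum_{k=1}^{K+1}t_kG_k}\;:\;t_{K+1}>0,\ \ G_1\ge\dots\ge G_{K+1}>0,\ \ \Phi_{K+1}\le R^2\right\}, \tag{5}$$
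with $\sup\emptyset=0$. This is a geometric program. Taking rapidly decreasing slopes shows that $W>0$ exactly when $\sum_{k\le K}t_k^2<R^2$.

**Theorem 3.1 (Exact optimality).**

(i) Let $F$ be proper, closed and convex, with a minimizer within distance $R$ of $x_0\in\operatorname{dom}F$. Then the BPM iterates $x_k\in\arg\min_{\mathbb B(x_{k-1},t_k)}F$ satisfy
$$F(x_K)-F_\star\le W\,(F(x_0)-F_\star).$$
In particular, BroxGD has error at most $W\Delta_0$ when $f$ is linear.

(ii) For every local method with caps $t_1,\dots,t_K$, every $0\le W'<W$ and every $\Delta_0>0$, there is an instance with linear $f$, polyhedral $\mathcal X$ and initial gap $\Delta_0$ on which its error exceeds $W'\Delta_0$. This remains true if each call may minimize any continuous function over $\mathcal X\cap\mathbb B(c,r)$.

(iii) If $t_1=\dots=t_K=t$ and $K<S=R^2/t^2$, then
$$\frac1{\sqrt e}\left(\frac{S-K}{S+K}\right)^K\le W\le\left(\frac{S-K}{S+K}\right)^K.$$

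Thus $W$ is the exact worst case of BPM, and the explicit bound of Richtárik and Li is within a factor $\sqrt e$ of the minimax error. The $(R/t)^{2/3}$ ball acceleration is impossible for deterministic methods with feasible centers.

The hard set is a rotated and shifted orthant. Each call reveals one of its walls. The next wall is placed exactly as far along the remaining descent direction as that call could have reached, so any attempt to extrapolate further is infeasible. The proof is in Appendix B.1.

### 3.2 Smooth objectives: a threshold in the number of calls

The following method gives the upper bound. Each call either moves the center toward the solution or improves an average.

**Algorithm 1 (Local level method).** Input: $x_0$, a radius $r>0$, and $f_\star$. Set $x=z=x_0$ and $j=0$. Repeat $K$ times, then output $x$:

1. Set $\theta=2/(j+2)$ and $y=(1-\theta)x+\theta z$.
2. Obtain $\hat z$ from the call $(z,r,\nabla f(y))$.
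3. If $f(y)+\langle\nabla f(y),\hat z-y\rangle>f_\star$, set $z\leftarrow\hat z$. Otherwise set $x\leftarrow(1-\theta)x+\theta\hat z$ and $j\leftarrow j+1$.

**Theorem 3.2 (Minimax error under a radius cap).** Let $\mathcal E(K,t)$ be the infimum, over local methods with all caps equal to $t$, of the worst-case error under Assumption 3.1. Put $S=R^2/t^2$. If $K<S$, then $\mathcal E(K,t)=+\infty$. If $K\ge S$, then
$$\frac{LR^2}{700\,K(K-S+1)}\le\mathcal E(K,t)\le\frac{8LR^2}{K(K-S+1)}.$$
Algorithm 1 with $r=\min\{t,R\sqrt{2/K}\}$ attains the upper bound.

For $K=S$, the lower bound is $LR^2/(700K)$. So (3) can be improved by at most a constant factor at its own radius and budget, even by a method that knows $f$ and $f_\star$.

The proof, in Appendix B.2, hides a quadratic chain behind the last wall of the orthant. Near the threshold, the initial gap of this instance is at least exponentially large in $K$. This is allowed because (3) does not depend on that gap. The next result needs no such scaling.

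### 3.3 Radius rules and averaging: the exponent 3/2

**Theorem 3.3 (Hull methods).** Let $\mathcal X=\mathbb R^d$.

(i) For $R/K\le t\le R$, there is a quadratic satisfying Assumption 3.1, in dimension at most $4K+1$, on which every output $\hat x$ of (4) satisfies
$$f(\hat x)-f_\star\ge2^{-19}\,\frac{LR^3}{tK^2}.$$

(ii) Fix $a\in[0,1)$ and $\delta>0$. For all sufficiently large $K$, some hull method with cap $t=RK^{-a}$ has error at most $LR^2K^{a-2+\delta}$ on every unconstrained instance of Assumption 3.1. It uses only these parameters and the gradients at its centers.

On a quadratic, the cap bounds the effective stepsizes. The residual polynomials are then bounded on a complex disk, as well as being controlled on the spectrum. This limits how fast they can fall from their value at zero. Appendices B.3 and B.4 contain the proofs.

Algorithm 1 escapes part (i) because it takes the gradient at a point other than the center. Part (ii) with $a=1/2$ shows that the threshold in Theorem 3.2 is caused by the constraints.

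## 4 Conclusions

Among deterministic local methods, BroxGD is exactly optimal on linear objectives, and its fixed-horizon smooth guarantee is optimal up to a constant at its radius and budget. Twice as many calls permit full acceleration, but not through radius selection and averaging alone.

Three cases remain open. Theorems 3.1 and 3.2 do not cover randomized methods. We have not determined the smooth minimax error when the initial gap is also bounded. Finally, we do not know whether hull methods attain the exponent of Theorem 3.3 on every constraint set.

# Appendix

## A Shared geometric tools

### A.1 Geometry of ball steps

We use two known facts.

**Fact 1** (Richtárik et al., 2026, Appendix C). Suppose $z$ solves (2) with $r>0$, and $u\in\mathcal X$ satisfies $\langle g,u-z\rangle<0$. Then $\|z-u\|^2\le\|c-u\|^2-r^2$.

**Fact 2** (Richtárik and Li, 2026, Lemma 2.1). Let $F$ be proper, closed and convex, let $c\in\operatorname{dom}F$ and $r>0$. If $z$ minimizes $F$ over $\mathbb B(c,r)$ but not globally, then $\|z-c\|=r$, and a positive multiple of $c-z$ lies in $\partial F(z)$.

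**Lemma A.1.** Let $F$ and $x_0$ be as in Theorem 3.1(i). For $1\le k\le K$, suppose that $t_k=\|x_k-x_{k-1}\|>0$ and
$$p_k:=\frac{G_k}{t_k}(x_{k-1}-x_k)\in\partial F(x_k),\qquad G_k>0.$$
Put $\Delta_k=F(x_k)-F_\star$, $G_{K+1}=G_K$ and $t_{K+1}=\Delta_K/G_K$. Then the slopes $G_k$ are nonincreasing, $\Delta_0\ge\sum_{k=1}^{K+1}t_kG_k$, and $\Phi_{K+1}\le R^2$.

*Proof.* For $k<K$, monotonicity of $\partial F$ gives
$$G_{k+1}t_{k+1}\le\langle p_k,x_k-x_{k+1}\rangle\le G_kt_{k+1}.$$
The subgradient inequality gives $\Delta_{k-1}\ge\Delta_k+t_kG_k$. Hence $\Delta_k\ge\sum_{j=k+1}^{K+1}t_jG_j$ for $0\le k\le K$.

Write $R_k=\|x_k-x_\star\|$. Since $\langle p_k,x_k-x_\star\rangle\ge\Delta_k$, we have $R_K\ge t_{K+1}$ and
$$R_{k-1}^2\ge R_k^2+t_k^2+2t_k\Delta_k/G_k.$$
Summing over $k$ and inserting the bound on $\Delta_k$ gives $R^2\ge\Phi_{K+1}$. ∎

### A.2 A polyhedron with hidden walls

Set $x_0=0$. Fix $n\ge0$, lengths $t_1,\dots,t_n>0$ and slopes $G_0>\dots>G_n>G_{n+1}=0$. Define
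$$T_k=\sum_{j=1}^k\frac{t_j}{G_j}\quad(0\le k\le n),\qquad a_j=\sqrt{G_{j-1}^2-G_j^2},\quad b_j=a_jT_{j-1}\quad(1\le j\le n+1).$$
For orthonormal vectors $u_0,e_1,\dots,e_n$, put
$$w_k=\frac{a_ku_{k-1}+G_ke_k}{G_{k-1}},\qquad u_k=\frac{G_ku_{k-1}-a_ke_k}{G_{k-1}}\quad(1\le k\le n),\qquad w_{n+1}=u_n.$$
Each step is an orthogonal change of basis in a plane, and $G_{k-1}u_{k-1}=a_kw_k+G_ku_k$. So the $w_j$ are orthonormal and $G_0u_0=\sum_ja_jw_j$. Summation by parts gives
$$\sum_ja_jb_j=\sum_{k=1}^nt_kG_k,\qquad\sum_jb_j^2=\sum_{k=1}^nG_k^2(T_k^2-T_{k-1}^2)=\Phi_n. \tag{6}$$

Let
$$\mathcal P_k=\{x:\langle w_j,x\rangle\le b_j\text{ for all }j\le k\},\qquad\tau_k(x)=\langle u_k,x\rangle/G_k.$$
For $k\le n$, both depend only on $u_0,e_1,\dots,e_k$. If $v\perp e_{k+1},\dots,e_n$, the recursion shows that $\tau_j(v)=\tau_k(v)$ for $k\le j\le n$, and that $\langle w_j,v\rangle=a_j\tau_k(v)$ for $j>k$. As the $T_j$ increase, such a vector satisfies
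$$v\in\mathcal P_{n+1}\iff v\in\mathcal P_k\ \text{ and }\ \tau_k(v)\le T_k. \tag{7}$$

**The resisting oracle.** Fix $u_0$ in advance. Record every vector that the method submits or receives, including its output. Choose each new $e_k$ orthogonal to $u_0$, to the earlier $e_j$ and to all recorded vectors. The number of recorded vectors is bounded independently of $d$, so this is possible for large $d$. The answers are as follows.

- After $k$ calls, answer membership tests by the right side of (7).
- At call $k\le n$, with center $c$ and radius $r\le t_k$, choose $e_k$. Then return a minimizer $z$ over $\mathcal P_k\cap\mathbb B(c,r)$.

The remaining $e_j$ are chosen when the run ends. If the method submits a center that fails the current test, we end the run there. By (7), that center is infeasible and the error is infinite.

**Lemma A.2.** All these answers are valid for $\mathcal X=\mathcal P_{n+1}$, whatever continuous functions the calls minimize.

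*Proof.* The membership answers are valid by (7). At call $k$ we have $c\perp e_k$, so $\tau_k(c)=\tau_{k-1}(c)\le T_{k-1}$. Therefore
$$\tau_k(z)\le T_{k-1}+r/G_k\le T_k.$$
All later $e_j$ are orthogonal to $z$, so (7) gives $z\in\mathcal P_{n+1}$. Since $z$ is optimal over the larger set $\mathcal P_k\cap\mathbb B(c,r)$, it is a valid answer. ∎

## B Proofs of the results in Table 1

### B.1 Proof of Theorem 3.1

**(i)** If $F(x_K)=F_\star$, there is nothing to prove. Otherwise no iterate is optimal, because BPM never increases $F$. By Fact 2, Lemma A.1 applies. It provides a feasible point of (5) whose value is at least $\Delta_K/\Delta_0$.

**(ii)** Take a feasible point of (5) with value above $W'$. Multiply $G_k$ by $(1-\eta)^k$ for a small $\eta>0$. This makes the slopes strictly decreasing, does not increase $\Phi_{K+1}$, and keeps the value above $W'$. Rescale the slopes so that $\sum_kt_kG_k=\Delta_0$, and pick any $G_0>G_1$.

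Apply Appendix A.2 with $n=K+1$, $\mathcal X=\mathcal P_{K+2}$ and
$$f(x)=-G_0\langle u_0,x\rangle=-\sum_ja_j\langle w_j,x\rangle.$$
A solution is $x_\star=\sum_jb_jw_j$. By (6), $\|x_\star\|\le R$ and $f_\star=-\Delta_0$. Neither $f$ nor $f_\star$ depends on the vectors $e_k$, so both can be announced in advance. By Lemma A.2, the run is a valid run on this instance.

The output $\hat x$ is orthogonal to $e_{K+1}$. If it is feasible, then $\tau_K(\hat x)\le T_K$ by (7), so
$$\langle w_{K+2},\hat x\rangle\le G_{K+1}T_K=b_{K+2}-t_{K+1}.$$
Consequently,
$$f(\hat x)-f_\star=\sum_ja_j\big(b_j-\langle w_j,\hat x\rangle\big)\ge G_{K+1}t_{K+1}>W'\Delta_0.$$

**(iii)** For the upper bound, apply (ii) to BroxGD and use the bound of Richtárik and Li stated in Section 1.3.

For the lower bound, let $\rho>0$ solve $Kt^2+2Kt\rho+\rho^2=R^2$, and set $q=\rho/(\rho+t)$. Choose
$$G_k=q^k\quad(k\le K),\qquad G_{K+1}=q^K,\qquad t_{K+1}=\rho.$$
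Backward induction gives $\sum_{j>k}t_jG_j=\rho q^k$ for $0\le k\le K$. Hence $\Phi_{K+1}=K(t^2+2t\rho)+\rho^2=R^2$, and $W\ge q^K$. Since $R^2-Kt^2=\rho(2Kt+\rho)$,
$$\frac1q=1+\frac{2Kt^2+t\rho}{R^2-Kt^2}\le\frac{S+K}{S-K}+\frac1{2K}\le\frac{S+K}{S-K}\Big(1+\frac1{2K}\Big).$$
Raising this to the power $K$ proves the claim. ∎

### B.2 Proof of Theorem 3.2

If $K<S$, then $W>0$, and Theorem 3.1(ii) with $\Delta_0\to\infty$ gives $\mathcal E(K,t)=+\infty$. Assume now that $K\ge S$, and write $\sigma=K-S+1\ge1$.

**Step 1: The upper bound.** The chosen radius satisfies $Kr^2\ge R^2$. Let $\ell$ be the linearization of $f$ at $y$.

When Algorithm 1 moves $z$, we have $\ell(\hat z)>f_\star\ge\ell(x_\star)$. By Fact 1, $\|z-x_\star\|^2$ drops by at least $r^2$. It also stays positive, because $\hat z\ne x_\star$. So there are fewer than $R^2/r^2$ moves, and the final counter satisfies $j>K-R^2/r^2\ge0$.

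When the algorithm updates $x$ to $x^+$, we have $\|x^+-y\|\le\theta r$. Hence
$$f(x^+)\le\ell(x^+)+\tfrac L2\theta^2r^2\le(1-\theta)f(x)+\theta f_\star+\tfrac L2\theta^2r^2.$$
The first update has $\theta=1$, and
$$\frac j{(j+2)(j+3)}+\frac1{(j+2)^2}\le\frac1{j+4}\qquad(j\ge0).$$
By induction, the gap after $j\ge1$ updates is at most $2Lr^2/(j+3)$.

If $K\le2S$, then $r^2=t^2\le2R^2/K$ and $j+3\ge\sigma$. If $K>2S$, then $r^2=2R^2/K$ and $j+3\ge K/2+3\ge\sigma/2$. In both cases the error is at most $8LR^2/(K\sigma)$.

**Step 2: The hard instance.** Split $K=n+s$ with integers $n,s\ge0$. Put $m=2s+1$ and fix $h>0$. Use Appendix A.2 with $n$ lengths equal to $t$ and slopes $G_k=\frac{Lh}2\omega^{k-n}$ for $0\le k\le n$, where $\omega\in(0,1)$.

Let $\Pi$ be the orthogonal projector onto a fixed subspace $E$, where both $E$ and $E^\perp$ have large dimension. Take $u_0$ and all $e_k$ in $E^\perp$, and announce
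$$f(x)=-G_0\langle u_0,x\rangle+\tfrac L2\|\Pi x\|^2.$$
We will choose further orthonormal vectors $p_j\in E^\perp$ and $q_j\in E$ for $1\le j\le m$, all orthogonal to $u_0$ and the $e_k$. Define
$$y_j^\pm(x)=\frac{\langle p_j\pm q_j,x\rangle}{\sqrt2},\qquad y_0^-(x)=\langle u_n,x\rangle-b_{n+1},\qquad y_{m+1}^+=0,$$
$$\mathcal Y_j=\{x\in\mathcal P_n:\ y_{i-1}^-(x)\le y_i^+(x)\text{ for }1\le i\le j\},\qquad\mathcal X=\mathcal Y_{m+1}.$$

For $x\in\mathcal X$, adding these $m+1$ inequalities gives $y_0^-(x)\le\sqrt2\sum_j\langle q_j,x\rangle$. Using $G_n=Lh/2$ and completing squares, we get
$$f(x)\ge-\sum_{j=1}^{n+1}a_jb_j-\frac{mLh^2}4+\frac L2\sum_{j=1}^m\Big(\langle q_j,x\rangle-\frac h{\sqrt2}\Big)^2. \tag{8}$$
Let $x_\star$ be the point in the span of the chosen vectors with
$$\langle w_j,x_\star\rangle=b_j\quad(j\le n),\qquad y_{j-1}^-(x_\star)=y_j^+(x_\star)=(m+1-j)h\quad(1\le j\le m+1).$$
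It is feasible, gives equality in (8), and makes all the squares vanish. So it is optimal, and $f_\star$ does not depend on the hidden vectors. With $\rho^2:=2h^2\sum_{i=1}^mi^2$, identity (6) gives
$$\|x_\star\|^2=\Phi_n+2b_{n+1}mh+\rho^2\le\Phi_n+\sqrt2\,b_{n+1}\rho+\rho^2. \tag{9}$$

**Step 3: The oracle.** Each $p_j,q_j$ is chosen orthogonal to all vectors recorded before it. For a vector orthogonal to every $p_j$ and $q_j$, membership in $\mathcal X$ is the same as membership in $\mathcal P_{n+1}$. Also $\mathcal X\subseteq\mathcal P_n$. So the resisting oracle of Appendix A.2 remains valid for the first $n$ calls.

After $n+j$ calls, accept a tested point $v$ exactly when $v\in\mathcal Y_j$ and $y_j^-(v)\le0$. This is correct because $v$ will be orthogonal to all later $p_i,q_i$.

At call $n+j$, with $j\ge1$ and query $(c,r,g)$, choose $p_j$ and $q_j$. Take a minimizer of $\langle g,\cdot\rangle$ over $\mathcal Y_j\cap\mathbb B(c,r)$ and delete its component along $p_j-q_j$. This direction is orthogonal to $c$, to $g$ and to all constraint normals of $\mathcal Y_j$. The resulting point $z$ is therefore still a minimizer, and $y_j^-(z)=0$. It passes the membership test, so it is a valid answer for $\mathcal X$.

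Choose the remaining $m-s$ pairs after recording the output $\hat x$. If $\hat x$ is feasible, then (8) and $\rho^2\le\frac{16}3(s+1)^3h^2$ give
$$f(\hat x)-f_\star\ge\frac{(s+1)Lh^2}4\ge\frac{3L\rho^2}{64(s+1)^2}. \tag{10}$$

**Step 4: The parameters.** We specify $h$ through $\rho$.

If $S<2\sigma+1$, take $n=0$ and $\rho=R$. Then $b_1=0$, so $\|x_\star\|=R$. Moreover $s+1=K+1\le\min\{2K,4\sigma\}$. Hence (10) is at least $3LR^2/(512K\sigma)$.

Otherwise take $n=\lfloor S-2\sigma\rfloor\ge1$ and $\rho^2=\sigma t^2/2$. As $\omega\to0$, we have $\Phi_n\to nt^2$ and $b_{n+1}\to t$. The right side of (9) then tends to
$$t^2\big(n+\sqrt\sigma+\sigma/2\big)<t^2(n+2\sigma)\le R^2.$$
So the instance is admissible for small $\omega$. Since $s+1\le3\sigma+1\le4\sigma$ and $t^2\ge R^2/K$, (10) is at least $3LR^2/(2048K\sigma)\ge LR^2/(700K\sigma)$. ∎

### B.3 Proof of Theorem 3.3(i)

By scaling, assume $L=R=1$. Nesterov (2004, Theorem 2.1.7) gives a quadratic in dimension $2K+1$ on which every method confined to $x_0$ plus the span of its past gradients has error at least $3/(32(K+1)^2)$ after $K$ gradients. This proves the claim for $t>1/200$. Assume now that $1/K\le t\le1/200$.

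**Step 1: The quadratic.** Put $\Gamma=(256tK)^2$ and
$$\lambda_0=\frac{4t}\Gamma=\frac{2^{-14}}{tK^2},\qquad\lambda_i=\sin^2\frac{i\pi}{8K}\quad(1\le i\le4K).$$
Let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_{4K})$ and $f(x)=\frac12\langle x,Ax\rangle$. Give $x_0$ the coordinates $x_0^{(0)}=1/2$ and $x_0^{(i)}=1/(2i)$. Then $0\preceq A\preceq I$ and $\|x_0\|<1$.

Let $D=\{\lambda\in\mathbb C:|1-\Gamma\lambda|\le1\}$. We prove by induction on $k\le K$ that every point of $\operatorname{conv}\{x_0,\dots,x_k\}$ equals $P(A)x_0$ for a real polynomial $P$ of degree at most $k$ such that
$$P(0)=1,\qquad|P|\le1\text{ on }D,\qquad|P(\lambda_i)|\le\max\{1,2it\}\quad(i\ge1), \tag{11}$$
and $P(\lambda_0)\ge1/2$. This suffices, since the output then has $f(\hat x)\ge\lambda_0/32=2^{-19}/(tK^2)$.

These properties hold for $P=1$ and survive convex combinations. It remains to treat one step from a center $c$ that has them.

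**Step 2: A step preserves (11).** Since $c^{(0)}\ge1/4$, we have $\|\nabla f(c)\|\ge\lambda_0/4$. The new point is therefore $(I-\gamma A)c$ with $0\le\gamma\le4t/\lambda_0=\Gamma$. The factor $1-\gamma\lambda$ is a convex combination of $1$ and $1-\Gamma\lambda$, so its modulus on $D$ is at most one.

The $i$-th new coordinate is $c^{(i)}-\gamma\lambda_ic^{(i)}$. The two terms have the same sign, and $|\gamma\lambda_ic^{(i)}|\le t$. So the new coordinate has modulus at most $\max\{|c^{(i)}|,t\}\le\max\{1/(2i),t\}$. This proves (11) for the new point.

**Step 3: Growth of the polynomial.** Let $P$ have degree at most $K$ and satisfy (11). Define the polynomial
$$Q(\lambda)=\frac{P(\lambda)-P(1/\Gamma)}{1-\Gamma\lambda}.$$
By the maximum principle, $|Q|\le2$ on $D$.

Consider a node $\lambda_i\notin D$ with $i\ge1$, so that $v:=\Gamma\lambda_i>2$. From $\sqrt{\lambda_i}\ge i/(4K)$ we get $2it\le\sqrt v/32$. Hence
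$$|Q(\lambda_i)|\le\frac{1+\max\{1,\sqrt v/32\}}{v-1}\le2.$$

Thus $\widetilde Q(\psi)=Q(\sin^2(\psi/2))$ is an even trigonometric polynomial of degree at most $K$, bounded by $2$ at all multiples of $\pi/(4K)$. Let $M$ be its maximum modulus on $\mathbb R$. Bernstein's inequalities state that $|\widetilde Q'|\le KM$ on $\mathbb R$ and that $|\widetilde Q(\psi)|\le Me^{K|\operatorname{Im}\psi|}$ on $\mathbb C$.

The first gives $M\le2+\frac\pi8M$, so $M\le4$. The second, together with $|\sin(\psi/2)|\ge|\operatorname{Im}\psi|/2$, gives
$$|Q(\lambda)|\le4e^{2K\sqrt{|\lambda|}}\qquad(\lambda\in\mathbb C).$$
On the circle $|1-\Gamma\lambda|=e$ we have $|\lambda|\le4/\Gamma$, and therefore
$$|P(\lambda)|\le1+4e\cdot e^{1/(64t)}\le e^H,\qquad H:=3+\frac1{64t}.$$

**Step 4: The value at $\lambda_0$.** Apply Hadamard's three-circles theorem between $|1-\Gamma\lambda|=1$ and $|1-\Gamma\lambda|=e$. It gives $|P|\le(1+1/H)^H\le e$ wherever $|1-\Gamma\lambda|\le1+1/H$. In particular, this holds on the disk $|\lambda|\le1/(\Gamma H)$.

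On that disk, Schwarz's lemma gives $|P(\lambda)-1|\le(1+e)\Gamma H|\lambda|$. Since
$$\Gamma H\lambda_0=12t+\tfrac1{16}\le\tfrac18,$$
we obtain $P(\lambda_0)\ge1/2$. This completes the induction. ∎

### B.4 Proof of Theorem 3.3(ii)

A *scheme* for a function $\varphi$ from a point $w$ consists of points $v_0=w$ and
$$v_{k+1}=c_k-\gamma_k\nabla\varphi(c_k),\qquad c_k\in\operatorname{conv}\{v_0,\dots,v_k\},\quad\gamma_k\ge0,$$
with an output in their convex hull. Its *reach* is $\max_k\|v_k-w\|$. A scheme for $f$ is a hull method whose radii are at most twice its reach.

**Lemma B.1 (Proximal steps with small reach).** There is an absolute constant $C\ge1$ with the following property. Let $\beta\ge4$, let $m\ge0$ be an integer, and let $0<\eta\le1/(8\beta^m)$. Let $f$ be convex and $L$-smooth, and let $\mu\ge L/\beta^m$. Put
$$\varphi=f+\tfrac\mu2\|\cdot-w\|^2,\qquad p=\arg\min\varphi,\qquad r=\|w-p\|.$$
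Then some scheme for $f$ from $w$ outputs a point within $\eta r$ of $p$, and has:

- at most $\beta^{m/2}(C\log(1/\eta))^{m+1}$ steps;
- stepsizes at most $1/\mu$;
- reach at most $C^{m+1}\beta r$.

Its stepsizes and weights depend only on $\mu,\beta,m,\eta$.

*Proof.* **Step 1: Removing the quadratic term.** It is enough to build a scheme for $\varphi$ from $w$ with stepsizes $\gamma\le1/(2\mu)$. Indeed,
$$c-\gamma\nabla\varphi(c)=\gamma\mu w+(1-\gamma\mu)\Big(c-\frac\gamma{1-\gamma\mu}\nabla f(c)\Big).$$
Replacing each point by the one in parentheses gives a scheme for $f$ whose hulls contain the original hulls. The stepsizes and the reach at most double.

We use induction on $m$. For $m=0$, gradient descent on $\varphi$ with stepsize $1/(2\mu)$ at least halves the distance to $p$ at each step, which suffices.

**Step 2: The iteration for $m\ge1$.** Set $\nu=2\beta\mu$ and $\theta=\sqrt{\mu/\nu}\le1/\sqrt8$. The function $\varphi$ is $(L+\mu)$-smooth, and $\nu\ge(L+\mu)/\beta^{m-1}$. So we can apply the induction hypothesis to $\varphi$ with parameter $\nu$, from any point $y$.

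It yields $x^+$ with $\|x^+-p_y\|\le\eta\|y-p_y\|$, where $p_y$ minimizes $\varphi+\frac\nu2\|\cdot-y\|^2$. The gradient of the latter function is $2\nu\beta^{m-1}$-Lipschitz, and $\|y-p_y\|\le\|x^+-y\|/(1-\eta)$. Hence $g=\nabla\varphi(x^+)$ satisfies $\|g+\nu(x^+-y)\|\le\frac\nu2\|x^+-y\|$. Squaring gives
$$\langle g,y-x^+\rangle\ge\frac{\|g\|^2}{2\nu}+\frac{3\nu}8\|x^+-y\|^2. \tag{12}$$

Initialize $z=w$, and let $x$ be the inner output from $y=w$. Then repeat
$$y=\frac{x+\theta z}{1+\theta},\qquad x^+=\text{inner output from }y,\qquad z^+=(1-\theta)z+\theta\Big(x^+-\frac g{2\mu}\Big).$$
This is a scheme for $\varphi$ with stepsizes at most $1/(2\mu)$.

**Step 3: Contraction.** Normalize so that $p=0$ and $\varphi(p)=0$. Write $\bar z=(1-\theta)z+\theta x^+$. Convexity at $x$, strong convexity at $p$, and expansion of the square give
$$\varphi(x^+)\le(1-\theta)\varphi(x)+\langle g,x^+-(1-\theta)x\rangle-\tfrac{\theta\mu}2\|x^+\|^2,$$
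$$\mu\|z^+\|^2=\mu\|\bar z\|^2-\theta\langle g,\bar z\rangle+\frac{\|g\|^2}{4\nu}.$$
The two inner products sum to $(1-\theta^2)\langle g,x^+-y\rangle$. By Cauchy–Schwarz and $\theta\le2/5$,
$$\|\bar z\|^2\le\frac{(1-\theta)^2}{1-3\theta/2}\|z\|^2+\frac{2\theta}3\|x^+\|^2\le\Big(1-\frac\theta4\Big)\|z\|^2+\frac{2\theta}3\|x^+\|^2.$$
Add the first two relations, and use this bound, (12) and $\mu\|x^+\|^2\le2\varphi(x^+)$. For $V=(1-\theta/3)\varphi(x)+\mu\|z\|^2$, we obtain
$$V^+\le\Big(1-\frac\theta4\Big)V-\frac\nu4\|x^+-y\|^2. \tag{13}$$

At initialization, (12) gives $\varphi(x)\le\langle g,x\rangle\le r\|g\|-\|g\|^2/(2\nu)\le\nu r^2/2$. Thus $V\le\nu r^2$ initially. Since $\|x\|^2\le4V/\mu$, we have $\|x\|\le\eta r$ after $O(\sqrt\beta\log(1/\eta))$ iterations. This gives the step count.

**Step 4: Reach.** By (13), the points $x,z,y$ stay within $\sqrt{8\beta}\,r$ of $p$, and $\|x^+-y\|\le2r$. Hence $\|g\|/(2\mu)\le3\beta r$ and $\|y-p_y\|\le3r$. The initial inner call has $\|w-p_w\|\le r$. So the reach, after the doubling in Step 1, is at most
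$$2\big(1+\sqrt{8\beta}+3\beta+3C^m\beta\big)r\le C^{m+1}\beta r$$
when $C$ is large enough. ∎

*Proof of Theorem 3.3(ii).* We may assume $\delta<2-2a$. Fix an integer $m>4/\delta$ and set
$$\kappa=K^{2-2a-\delta},\qquad\beta=\kappa^{1/m},\qquad\eta=K^{-5},\qquad N=\lceil8C^{m+1}\beta K^a\rceil.$$

**Step 1: An exact proximal sequence.** Let $\mu_i=2^{-i}LN$ for $0\le i\le I$, where $I=O(\log K)$ is the last index with $\mu_I\ge L/\kappa$. Starting from $x_0$, stage $i$ applies $N$ times the map
$$w\mapsto\arg\min\big\{f+\tfrac{\mu_i}2\|\cdot-w\|^2\big\}.$$
Proximal steps increase neither the gradient norm nor the distance to $x_\star$.

Let $t_1,\dots,t_N$ be the displacements within stage $i$. If $t_N>0$, Lemma A.1 applies with $G_k=\mu_it_k$ and gives
$$R^2\ge\sum_{k=1}^N(2k-1)t_k^2\ge N^2t_N^2.$$
So stage $i$ ends with gradient norm at most $\mu_iR/N$. Also $\|\nabla f(x_0)\|\le LR=\mu_0R/N$. Every displacement in every stage is therefore at most $2R/N$. The final gap is at most
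$$\frac{\mu_IR^2}N\le\frac{2LR^2}{\kappa N}\le\tfrac12LR^2K^{a-2+\delta}.$$

**Step 2: Implementation.** For large $K$, Lemma B.1 applies to every proximal step, and we replace each step by its scheme. The total number of gradient steps is at most
$$N(I+1)\sqrt\kappa\,(5C\log K)^{m+1}=O\big(K^{1-\delta/2+2/m}\log^{m+2}K\big),$$
which is at most $K$ for large $K$.

Let $\epsilon_j$ be the distance between the exact and implemented points after $j$ proximal steps. The proximal map and the identity minus that map are both nonexpansive. Hence the next use of Lemma B.1 has $r\le2R/N+\epsilon_j$, and
$$\epsilon_{j+1}\le\epsilon_j+\eta\,(2R/N+\epsilon_j).$$
There are at most $K$ proximal steps, so $r\le4R/N$ and $\epsilon_j\le RK^{-4}$ throughout.

All radii are therefore at most $2C^{m+1}\beta\cdot4R/N\le RK^{-a}$. By smoothness, the final error exceeds that of the exact sequence by at most $2LR^2K^{-4}$. This proves the claim for large $K$. ∎
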